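# A Short Proof that Monotone DNF Preferences Are Hard to Elicit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Blum, Jackson, Sandholm and Zinkevich proved that dividing $n$ items optimally between two bidders can require $2^{\Omega(\sqrt n)}$ value and demand queries, even when each preference is a monotone DNF formula with $O(\sqrt n)$ terms. In this paper we give a simpler proof. We replace their random hidden bundle by an explicit one: the set of cells $(i,j)$ of a grid at which two bit strings satisfy $x_i=y_j$. A single set inclusion then takes the place of the probability estimates for both types of query. The proof covers randomized elicitors and slightly improves the original bound.

**Keywords:** preference elicitation, combinatorial auctions, demand queries, monotone DNF, query learning.

## 1. Introduction

Suppose that $n$ items are to be shared between two bidders, each of whom may value a set quite differently from the sum of its parts. A lock and its key, for example, are useful together and nearly worthless apart. This is the simplest kind of *combinatorial auction*. The auctioneer wants the division of greatest total value, but can discover the values only by asking. *Preference elicitation* is the problem of doing so with few questions.

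Blum et al. (2004) showed that few questions may not suffice, even for very concise preferences. Their main lower bound (their Theorem 2, which contains their Theorem 1) concerns bidders who each have a list of $O(\sqrt n)$ bundles and are satisfied by any one of them. It says that $2^{\Omega(\sqrt n)}$ queries are needed, even if the auctioneer may ask both what a bundle is worth and what a bidder would buy at given item prices. We give a short, self-contained proof of this theorem.

### 1.1 Elicitation Lower Bounds and Query Learning

The easiest lower bounds in query learning exhibit many possible targets, no two of which can be ruled out by the same query (Angluin, 1988). The original proof of the elicitation bound, which is the simplest earlier proof we know, is instead probabilistic. It hides a partition chosen by $n$ coin flips, and estimates separately for each type of query the chance of detecting it. For demand queries this takes a median inequality for the price of a random subset of a row, independence across rows, and a binomial tail bound.

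We show that the easy kind of argument is enough. Our instances are indexed by two strings, $x$ and $y$. With $y$ fixed, a query to the first bidder cannot rule out two values of $x$. With $x$ fixed, a query to the second cannot rule out two values of $y$. The reason is the same for both types of query, namely inclusion (1) below, and none of the estimates above is needed. For $n=m^2$, the lower bound on the expected number of queries also improves from $2^{m-1}/(m+1)$ to $2^{m-2}-\frac12$.

### 1.2 Related Work on Value and Demand Queries

Our starting point is due to Blum et al. (2004): one bidder wants a row of a grid, the other wants a column, and two complementary terms are hidden in their formulas. We also borrow their device of treating the output as a query, and their remark that a hidden term matters to a demand query only if it is cheaper than every row. Their tail estimate already turns on the combined price of two rows. Our contribution is the explicit family of hidden terms and the pairwise argument it permits.

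That family is modeled on the hard example of Angluin (1988) for learning monotone DNF from membership queries. Abasi et al. (2014) give versions of her example with longer terms. These are lower bounds for learning one function, and Blum et al. observe that Angluin's example is itself easy for elicitation.

Limiting the number of hidden bundles that one demand query can test is a familiar strategy. Arguments of this kind appear in Nisan and Segal (2005), Blumrosen and Nisan (2009), Badanidiyuru et al. (2012) and Dobzinski et al. (2015), for other classes of preferences. Our proof does not invoke any earlier result.

## 2. Notation and Definitions

Let $S$ be a set of $n$ items, whose subsets are called *bundles*. The two bidders have preference functions $f$ and $g$ on bundles. An *allocation* is a partition $(A,S-A)$, and it is *optimal* if it maximizes $f(A)+g(S-A)$. An *elicitor* queries the bidders, one bidder per query, and then outputs an allocation. It may be adaptive and randomized.

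**Query types:** A *value query* to $f$ names a bundle $Q$ and receives $f(Q)$. A *demand query* names a non-negative price for each item. Writing $w(B)$ for the total price of $B$, it receives a bundle maximizing the *surplus* $f(B)-w(B)$. Any maximizer is a correct answer. The original proof also relies on this freedom, since it resolves ties against the hidden term. Section 3.1 treats lexicographic tie-breaking.

**Representation class:** A *monotone DNF formula* is a list of bundles, called *terms*. Its value is 1 on bundles that contain a term and 0 on all others. We write $f\vee H$ for $f$ with the additional term $H$. These formulas are the boolean case of DNF preferences (XOR bids), so a lower bound for them applies to the real-valued class too.

## 3. DNF Preferences

Blum et al. describe Angluin's example in terms of shoes. A buyer is satisfied by any matching pair, and also by one secret bundle holding a single shoe from each pair. Two different candidates for the secret together contain a matching pair, so no informative query can test both. We arrange for both bidders to be buyers of this kind, with each one's secret deciding how the other's terms split into left and right shoes.

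Let $m=\lfloor\sqrt n\rfloor$, and place $m^2$ of the items in a grid with rows $R_1,\dots,R_m$ and columns $C_1,\dots,C_m$. Any remaining items appear in no term. Put

$$f_0=R_1\vee\dots\vee R_m,\qquad g_0=C_1\vee\dots\vee C_m .$$

Every row meets every column, so no allocation satisfies both $f_0$ and $g_0$.

Let $E$ be the set of $m$-bit strings with an even number of ones, and let $N=|E|=2^{m-1}$. Distinct members of $E$ differ in at least two positions. For $x,y\in E$, define

$$H_{xy}=\{(i,j):x_i=y_j\},\qquad T_{xy}=\{(i,j):x_i\ne y_j\}.$$

In *instance* $(x,y)$, the row bidder has preference $f_0\vee H_{xy}$ and the column bidder has preference $g_0\vee T_{xy}$. The two new terms are disjoint, so in each of these $N^2$ instances an optimal allocation satisfies both bidders.

**Observation 1** *Fix a value or demand query, and an answer to it that is correct for $(f_0,g_0)$. This answer is incorrect for at most $N$ of the $N^2$ instances.*

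**Proof** Consider a query to the row bidder. It suffices to show that, for each $y$, the answer is incorrect for at most one $x$. Suppose it is incorrect for both $(x,y)$ and $(x',y)$, where $x\ne x'$, and write $H=H_{xy}$ and $H'=H_{x'y}$. Choose two positions $i,k$ at which $x$ and $x'$ differ. Every bit $y_j$ equals one of $x_i,x'_i$ and one of $x_k,x'_k$, so

$$H\cup H'\ \supseteq\ R_i\cup R_k. \tag{1}$$

For a value query $Q$, a new term changes the answer only if $Q$ contains that term and contains no row. So $Q$ contains $H\cup H'$ and contains no row, contradicting (1).

For a demand query $w$, let $s$ be the best surplus under $f_0$. Adding $H$ lowers no surplus and affects only supersets of $H$, whose surplus is at most $1-w(H)$. Since the answer ceases to be optimal, $1-w(H)>s\ge 1-w(R_i)$. Thus $w(H)<w(R_i)$, and likewise $w(H')<w(R_k)$. As the rows are disjoint, this gives $w(H\cup H')<w(R_i\cup R_k)$, again contradicting (1).

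For a query to the column bidder, fix $x$ instead. If $y$ and $y'$ differ at positions $j$ and $l$, then $T_{xy}\cup T_{xy'}\supseteq C_j\cup C_l$, and the same argument applies. ■

The lower bound now follows by counting.

**Theorem 1** *Eliciting an optimal allocation for two monotone DNF formulas takes $2^{\Omega(\sqrt n)}$ value and demand queries, even when each formula has at most $\sqrt n+1$ terms. Specifically, on a uniformly random instance $(x,y)$, the bidders can answer correctly in such a way that any elicitor finds an optimal allocation within $q$ queries with probability at most $(q+1)/N$. An elicitor that is always correct makes at least $(N-1)/2$ queries in expectation.*

**Proof** For each possible query, fix a *default* answer that is correct for $(f_0,g_0)$. In every instance, let the bidders give the default answer whenever it is correct.

Take a deterministic elicitor, and make it stop after at most $q$ queries, with an arbitrary output if it has not finished. Run it on the default answers, and let $(A,S-A)$ be its output. At least one of $f_0(A)$ and $g_0(S-A)$ is 0. Append the corresponding value query to the list of queries made.

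By Observation 1, the default answers to these at most $q+1$ queries are all correct in all but at most $(q+1)N$ instances. Whenever they are all correct, the elicitor outputs $(A,S-A)$ and some bidder receives value 0, so the output is not optimal. The success probability is therefore at most $(q+1)N/N^2=(q+1)/N$. Averaging over the elicitor's coins gives the same bound for randomized elicitors.

An elicitor that is always correct thus makes more than $q$ queries with probability at least $1-(q+1)/N$. Summing over $q=0,\dots,N-1$ gives $(N-1)/2$. ■

### 3.1 Variants

The proof is complete, and the following remarks only adapt it to other conventions.

**Value queries alone:** The value query case needs just one row in (1), so we may take $E=\{0,1\}^m$. The bound on the expectation becomes $2^{m-1}-\frac12$. This recovers the bound $2^{m-1}-2$ that Blum et al. obtain in proving their Theorem 1.

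**Normalized preferences:** A hidden term can be empty only if $x$ and $y$ are both constant strings. If the empty bundle is required to have value 0, delete the constant strings from $E$ (for $m\ge3$). This lowers $N$ by at most 2 and leaves the proof unchanged.

**Lexicographic tie-breaking:** Suppose the items are numbered and bidders return the maximizer $B$ with least $\sum_{t\in B}2^t$. Given prices $w$, raise the price of each item $t$ by $\varepsilon2^t$. There are finitely many boolean preferences, so for small enough $\varepsilon>0$ the lexicographic answer at $w$ is, for every one of them, the unique correct answer at the new prices. An elicitor can therefore enforce this rule at no cost in queries, and Theorem 1 holds under it as well.

## 4. Conclusions and Open Problems

The hardness of eliciting monotone DNF preferences can be explained in the same way as the hardness of learning them: two candidates for a hidden term together cover a known term. Indexing the hidden partition by two strings makes this true for each bidder once the other's string is fixed. A parity check makes the two candidates cover two known terms, which is all that demand queries require.

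Our argument gives only a lower bound on the constant in the exponent, and we do not know its true value.

**Open Problem 1** *If each bidder's preference is a monotone DNF formula with at most $\sqrt n+1$ terms, do $2^{(1+o(1))\sqrt n}$ value and demand queries always suffice?*
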